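# Near-Optimal Sample Complexity for Abstraction-Based Reach-Avoid Control with Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction-based methods compute certified controllers from samples of the process noise, but it has been unclear how many samples they need. We consider known linear dynamics with i.i.d. additive noise of arbitrary distribution, a horizon $K$, and an abstraction with $M$ actions (target points). Suppose that the best controller of the abstraction fails with probability at most $\delta$, and let $\varepsilon\le\delta$. We give an algorithm that returns a controller and a certificate within $\varepsilon$ of this optimum from
$$O\big(\delta K\log^3K\,\log(MK/\beta)\,/\,\varepsilon^2\big)$$
samples, with confidence $1-\beta$. We then show that every algorithm needs $\Omega\big(\delta K\log M/(\varepsilon^2(\log\log M)^4)\big)$ samples in the worst case. The lower bound holds when $\beta$, $\delta$ and $\varepsilon/\delta$ are below absolute constants, and $M$ is large with $K^2\le M\le2^{2^{cK}}$. It already holds for one fixed single-input plant and a convex safe polytope with polynomially many facets. Thus, each bit of resolution costs about $\delta K/\varepsilon^2$ samples, and neither a fixed dimension nor convexity removes this cost.

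## 1 Introduction

Consider a drone that must reach a landing zone within $K$ steps while avoiding obstacles. Its dynamics are known, but the wind is known only through recorded samples. Badings et al. (2022) showed how to compute a certified controller in this setting. They abstract the system as an interval Markov decision process (iMDP), and increase the number of samples until the certified probability exceeds a threshold.

Their scheme comes with no bound on the number of samples. When the certificate is too low, the user cannot tell whether data are lacking or the threshold is out of reach. Refining the abstraction raises a further question, because a finer controller has more freedom to overfit. We address the following problem:

> How many noise samples are necessary and sufficient to compute and certify a controller that is within $\varepsilon$ of the best controller of the abstraction, if nothing is known about the noise distribution?

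**Sharing samples over time.** In the abstraction of Badings et al., an action steers the noiseless successor state to a *target point*. One noise sample therefore gives a successor for all $M$ actions at once, which suggests a cost of $\log M$. The difficulty is the horizon. A value function computed from the samples depends on them, so they cannot simply be reused in the next backup. Taking a fresh batch at every step costs an extra factor $K$. We show that about $\log_2K$ batches suffice, if they are arranged dyadically and the backups are slightly risk-averse.

**The cost of resolution.** In scenario optimization, convexity makes the sample size depend only on the number of decision variables (Campi and Garatti 2008). One might likewise expect the factor $\log M$ to disappear for a convex specification in a fixed dimension. It does not. We build a convex safe set that checks an interactive proof about any chosen digit of a control input.

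**Contributions.** Our contributions are threefold.

1. We give an algorithm whose certificate is valid for every i.i.d. noise distribution. It is $\varepsilon$-optimal for the abstraction after $\tilde O(\delta K\log M/\varepsilon^2)$ samples, where $\delta\ge\varepsilon$ bounds the optimal failure probability (Theorem 1). Methods with one valid interval per region can need a number of samples linear in the number of regions (Proposition 1).
2. We prove a lower bound for all algorithms that matches in $\delta$, $K$, $\log M$ and $\varepsilon$ simultaneously, up to a factor $O(\log^3K\,(\log\log M)^4)$ (Theorem 2). It needs small $\delta$ and $\varepsilon/\delta$, and $M$ between $K^2$ and a double exponential in $K$.
3. We show that this range is of the right order. For polyhedral problems of fixed dimension and polynomial size, unrestricted inputs never cost more than $2^{O(K)}$ samples at fixed accuracy and confidence (Proposition 2).

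### Related work

**Data-driven abstractions.** Badings et al. (2022, 2023) bound each transition probability separately. Gracia et al. (2024) observe that such intervals are loose and add constraints on clusters of regions. Gracia and Lahijanian (2026) give a refinement scheme that terminates with a near-optimal controller. They allow unknown Lipschitz dynamics, but assume a bounded transition density and samples for each state-action pair. We are not aware of matching upper and lower bounds in this line of work.

**Sample complexity of MDPs.** Optimal rates are known when every state-action pair has its own samples (Azar, Munos, and Kappen 2013; Sidford et al. 2018; Li et al. 2020). The total is then linear in the number of pairs. The leave-one-out argument that covers all accuracies uses independence between pairs, which fails for shared noise samples. Wan et al. (2024) study shared noise with finite support and obtain rates polynomial in an effective dimension. Chávez and Li (2026) treat continuous states under Lipschitz assumptions, with a higher power of the horizon.

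**Multistage optimization.** Scenario trees grow exponentially with the number of stages (Shapiro and Nemirovski 2005), but the cost there is the number of paths, not of independent noise samples. Maggioni et al. (2016) give scenario bounds for the first-stage decision. We require a feedback law that also handles unseen noise values.

**Techniques.** Variance-dependent Bellman bounds go back to Azar, Munos, and Kappen (2013), and monotone variance corrections are used by Zhang, Ji, and Du (2021). Our schedule resembles the binary-tree mechanism of Dwork et al. (2010). Storing a table in one real number is a familiar source of large VC dimension; Ng and Jordan (2000) use it for policy search. Merging two claims by a random combination is the idea behind algebraic interactive proofs (Lund et al. 1992). Ivanov and de Rougemont (1999) showed that real messages make additive verifiers more powerful.

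## 2 Foundations and Outline

### Linear dynamical systems

We consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U\subseteq\mathbb R^p. \tag{1}$$
The matrices are known. The $w_k$ are i.i.d. with an unknown distribution, from which we have $N$ further independent samples. A run *succeeds* if it reaches the goal region $\mathcal X_G$ within $K$ steps without first entering the critical region $\mathcal X_C$. The two regions are disjoint, and all sets are Borel. We write $\Pr^\phi(x)$ for the success probability of controller $\phi$ from state $x$.

### Target-point abstractions

An abstraction consists of a set $Act\subset\mathbb R^n$ of at most $M$ target points and, for each state $x$, a set of enabled targets
$$Act(x)\subseteq Act\cap(Ax+B\mathcal U).$$
Choosing $d\in Act(x)$ leads to the state $d+w$. A run that needs a target when none is enabled counts as failed. In Badings et al. (2022), $Act(x)$ is constant on each region of a partition.

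For $Q\in[0,1]^{Act}$, define
$$V_Q(x)=\begin{cases}1&x\in\mathcal X_G,\\0&x\in\mathcal X_C,\\ \max_{d\in Act(x)}Q(d)&\text{otherwise,}\end{cases}$$
with $\max\varnothing=0$. Let $Q^*_0=0$ and $Q^*_t(d)=\mathbb E\,V_{Q^*_{t-1}}(d+w)$. Then $p^*(x)=V_{Q^*_K}(x)$ is the optimal success probability of the abstraction under the true distribution.

**Problem statement.** From the samples, compute a controller $\phi$ and a certificate $\underline p$ such that, with probability at least $1-\beta$,
$$p^*(x_0)-\varepsilon\le\underline p(x_0)\le\Pr{}^\phi(x_0).$$

Section 3 gives the algorithm and Section 4 the lower bound. The longer proofs are in the appendices.

## 3 Sampling-Based Certificates

### Risk-averse backups

For a random variable $X\in[0,1]$ and $\lambda\in[0,1/2]$, let
$$\mathrm{MV}_\lambda(X)=\mathbb EX-\lambda\operatorname{Var}X\in[0,1].$$
The corresponding backup is $(F_\lambda Q)(d)=\mathrm{MV}_\lambda\big(V_Q(d+w)\big)$, so $F_0$ is the ordinary one. The purpose of the variance term is to absorb the variance-dependent part of the sampling error into a small change of $\lambda$.

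Let $h=\lceil\log_2K\rceil$, assume that $h+1$ divides $N$, and put
$$L=\ln\frac{8MK(h+1)}\beta,\qquad a=\frac{8(h+1)^3KL}{N}.$$

**Algorithm 1** (parameter $\Lambda\in(0,1/4]$).

1. Split the samples into batches $\nu=-1,0,\dots,h-1$ of size $N_0=N/(h+1)$. Set
$$\Delta=\frac{\Lambda}{2h+2},\qquad\lambda_\nu=(2\nu+3)\Delta,\qquad\tau=\frac{2L}{\Delta N_0}.$$
Let $\hat F_\nu$ be the backup $F_{\lambda_\nu}$ under the empirical distribution of batch $\nu$.
2. Set $C_0=0$. For $t=1,\dots,K-1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. With $\nu=\nu(t)$, compute the *checkpoint*
$$C_t=\hat F_\nu^{\,2^\nu}C_{t-2^\nu}.$$
3. Set $\hat Q_t=\hat F_{-1}C_{t-1}$ for $t=1,\dots,K$.
4. Return the controller $\phi$ that, with $t$ steps left, chooses an enabled target maximizing $\hat Q_t$. Return the certificate $\underline p(x)=V_{\hat Q_K}(x)-(2h+1)K\tau$.

Each batch is applied only to checkpoints computed from higher-numbered batches. The algorithm performs at most $(h+1)K$ backups.

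**Theorem 1 (Certified near-optimal control).** *For every noise distribution, with probability at least $1-\beta$, all states $x$ satisfy*
$$p^*(x)-2\Lambda\big(1-p^*(x)\big)-\frac a\Lambda\;\le\;\underline p(x)\;\le\;\Pr{}^\phi(x). \tag{2}$$
*In particular, let $0<\varepsilon\le\delta\le1$ and $\Lambda=\varepsilon/(4\delta)$. If*
$$N\ge64\,(h+1)^3\,\frac{\delta KL}{\varepsilon^2},$$
*then $\underline p(x)\ge p^*(x)-\varepsilon$ at every state with $p^*(x)\ge1-\delta$.*

The proof is in Appendix A. The certificate is valid whether or not the guess $\delta$ is correct, and $\delta=1$ covers all states. For a grid of targets, $\log M$ is linear in the dimension $n$.

**Remark 1 (Nonlinear systems).** The proof uses only that the successor is a known function of the action and the noise. It therefore applies to any such finite model, with $M$ the number of state-action pairs.

### Practical use of Theorem 1

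**A terminating scheme.** Let $\eta$ be the required probability. In iteration $j$, use $N=2^j(h+1)$ samples, confidence parameter $\beta/(j(j+1))$, and $\Lambda=\min\{1/4,\sqrt a\}$. Return $\phi$ if $\underline p(x_0)\ge\eta$. Report that the abstraction cannot attain $\eta$ if $\underline p(x_0)+2\Lambda+a/\Lambda<\eta$.

By (2) and a union bound, the answer is correct with probability at least $1-\beta$. On the same event, the scheme stops once $a\le1/16$ and $3\sqrt a<|p^*(x_0)-\eta|$.

**Comparison with intervals.** Bounding the transition probabilities one by one is far more expensive.

**Proposition 1.** *Suppose a rule assigns one probability interval to each region, and that for every noise distribution all intervals are correct with probability at least $1-\beta$. There is an instance with $K=M=1$, $2S$ regions and $p^*=1$ on which the expected robust iMDP value is at most $2\beta+N/S$.*

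*Proof.* Take $S$ goal regions and $S$ critical regions, and let the successor be uniform on the goal regions. Let $\mu_j$ move the mass of the $j$-th goal region to the $j$-th critical region. This changes the law of the samples by at most $N/S$ in total variation. So the intervals contain $\mu_j$ with probability at least $1-\beta-N/S$.

Let $I$ be the set of such $j$. If the intervals also contain the true distribution, they contain the one that moves all the masses in $I$. The robust value is then at most $1-|I|/S$. Taking expectations proves the claim. ∎

## 4 A Nearly Matching Lower Bound

The next theorem allows the algorithm to return any measurable controller. The controller may be randomized and history-dependent, it need not use target points, and no certificate is required.

**Theorem 2 (Cost of resolution).** *There are absolute constants $c,M_0>0$ and a fixed pair $(A,B)$, with $n=85$, $p=1$ and $\mathcal U=[0,1]$, for which the following holds. Let*
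$$\max\{M_0,K^2\}\le M\le2^{2^{cK}},\qquad\delta\le\tfrac1{32},\qquad0<\varepsilon\le\tfrac{\delta}{3072}.$$
*Then there are*

- *a convex polytope $\mathcal X_S$ with a rational description of size polynomial in $K$, a face $\mathcal X_G$ of it, and $\mathcal X_C=\mathbb R^n\setminus\mathcal X_S$,*
- *an initial state $x_0$ and an abstraction with at most $M$ targets, and*
- *a finite family of noise distributions, each with $p^*(x_0)\ge1-\delta$,*

*with the following property. If an algorithm achieves $\Pr^\phi(x_0)\ge p^*(x_0)-\varepsilon$ with probability at least $7/8$ for every distribution in the family, then it uses*
$$N\ge c\,\frac{\delta K\log M}{\varepsilon^2(\log\log M)^4}$$
*samples.*

The proof is in Appendix B and has three ingredients.

**Reading a digit.** The controller commits to an input whose digits form a table with nearly $\log M$ entries. Occasionally, the noise then presents an index and a noisy label. The controller may prove that its table agrees with the label, and the proof takes only $O(\log\log M)$ steps.

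**Removing the obstacles.** The rules of this proof are unions of polytopes. Passing to convex hulls lets the controller cheat by mixing polytopes. We make it report the first and second moments of a random hash of its choices. With constant probability, any mixing leaves a positive variance, which a final convex test detects.

**Equalizing the payoff.** A cheating controller still passes sometimes. We offer it the option to concede, for a payoff that cheating cannot exceed. Small differences in success probability then reflect only the accuracy of the table.

**Remark 2 (Nondegenerate instances).** The bound also holds with $B$ of full row rank, a safe polytope with nonempty interior, noise with a smooth density, and $Act(x)$ constant on the regions of a partition. These are the standing assumptions of Badings et al. (2022). The modification adds $n$ inputs of very small range (Appendix B.5).

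### Unrestricted inputs

At the top of its range, Theorem 2 shows that competing with all controllers can take $2^{\Omega(K)}$ samples. Beyond this point, the cost stops growing with the resolution.

**Proposition 2.** *Let $\mathcal X_G$, $\mathcal X_C$ and $\mathcal U\neq\varnothing$ each be a Boolean combination of at most $m$ halfspaces. There is an absolute constant $C$ such that, if*
$$N_0\ge CK^2\varepsilon^{-2}\big(n(p+1)^K\ln(3mN_0)+\ln(K/\beta)\big),$$
*then $KN_0$ samples suffice for the following. For every noise distribution, one obtains with probability at least $1-\beta$ a controller that is within $\varepsilon$ of the best of all controllers, from every initial state.*

The proof is in Appendix C.

## 5 Concluding Remarks and Future Work

We have determined the worst-case sample complexity of target-point abstractions, in the range of Theorem 2, up to a factor $O(\log^3K\,(\log\log M)^4)$. The results are theoretical, and we have not optimized constants or run experiments.

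**Computation and discretization.** Algorithm 1 still visits all $M$ targets. Its benchmark is the best controller of the abstraction, so the discretization error must be analyzed separately.

**Benign problems.** Our hard instance is artificial, and particular plants may be much easier. We also leave open whether polynomially many samples suffice, with unrestricted inputs, for convex specifications that can be met with probability exactly one.

## A Proof of Theorem 1

Inequalities between vectors are componentwise. The standard concentration inequalities we use are in Boucheron, Lugosi, and Massart (2013).

**Lemma 1.** *Let $\lambda\in[0,1/2]$ and $e\ge0$. If $Q\le Q'+e$, then $F_\lambda Q\le F_\lambda Q'+e$. This holds under any noise distribution, including an empirical one.*

*Proof.* Put $X=V_Q(d+w)$ and $Y=V_{Q'}(d+w)$, so that $X\le Y+e$. For $s\in[0,1]$, the variable $Z_s=(1-s)X+s(Y+e)$ lies in an interval of length one. Hence
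$$\frac{d}{ds}\mathrm{MV}_\lambda(Z_s)=\mathbb E\big[(1-2\lambda(Z_s-\mathbb EZ_s))(Y+e-X)\big]\ge0.$$
Finally, $\mathrm{MV}_\lambda(Y+e)=\mathrm{MV}_\lambda(Y)+e$. ∎

**Lemma 2.** *Fix a function $X(w)\in[0,1]$ and $\lambda\in[0,1/2]$. With probability at least $1-4e^{-L}$, the empirical value on $N_0$ samples satisfies*
$$|\widehat{\mathrm{MV}}_\lambda(X)-\mathrm{MV}_\lambda(X)|\le\Delta\operatorname{Var}X+\tau.$$

*Proof.* Let $Y=X-\mathbb EX$, $\sigma^2=\mathbb EY^2$ and $Z=Y-\lambda Y^2$. Then
$$\widehat{\mathrm{MV}}_\lambda(X)-\mathrm{MV}_\lambda(X)=(\hat{\mathbb E}Z-\mathbb EZ)+\lambda(\hat{\mathbb E}Y)^2.$$
The range of $Z$ has length at most 2, and $\operatorname{Var}Z\le\frac94\sigma^2$. Bernstein's and Hoeffding's inequalities give, each with probability at least $1-2e^{-L}$,
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{\frac{9\sigma^2L}{2N_0}}+\frac{4L}{3N_0},\qquad(\hat{\mathbb E}Y)^2\le\frac L{2N_0}.$$
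The square root is at most $\Delta\sigma^2+9L/(8\Delta N_0)$. Since $\Delta\le1/2$, the terms without $\sigma^2$ sum to at most $2L/(\Delta N_0)=\tau$. ∎

**Lemma 3.** *Let $Q$ be independent of batch $\nu$, and let $j\ge1$. With probability at least $1-8Mje^{-L}$,*
$$F_{\lambda_\nu+\Delta}^{\,j}Q-j\tau\;\le\;\hat F_\nu^{\,j}Q\;\le\;F_{\lambda_\nu-\Delta}^{\,j}Q+j\tau. \tag{3}$$

*Proof.* Condition on $Q$ and let $Q_i^\pm=F^{\,i}_{\lambda_\nu\pm\Delta}Q$. These vectors do not depend on the batch. Apply Lemma 2 to the at most $2Mj$ functions $V_{Q_i^\pm}(d+\cdot)$ with $0\le i<j$. This gives
$$\hat F_\nu Q_i^-\le Q_{i+1}^-+\tau,\qquad\hat F_\nu Q_i^+\ge Q_{i+1}^+-\tau.$$
The claim follows by induction, using Lemma 1 for $\hat F_\nu$. ∎

**The good event.** The index $t-2^{\nu(t)}$ is a multiple of $2^{\nu(t)+1}$, so its checkpoint depends only on batches above $\nu(t)$. No checkpoint depends on batch $-1$. Lemma 3 therefore applies to every computation in steps 2 and 3 of the algorithm. Since
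$$\sum_{t=1}^{K-1}2^{\nu(t)}\le hK, \tag{4}$$
their lengths total at most $(h+1)K$. With probability at least $1-\beta$, (3) holds for all of them. We assume this from now on.

**Consistency of the checkpoints.** We claim that for $1\le t\le K-1$,
$$\hat Q_t\ge C_t-2^{\nu(t)+1}\tau. \tag{5}$$
Let $\nu=\nu(t)$, $s=t-2^\nu$ and $\lambda=\lambda_\nu-\Delta$. Since $t-1=s+2^{\nu-1}+\dots+1$, the vector $\hat Q_t$ is obtained from $C_s$ by computations with the batches $\nu-1,\dots,0,-1$. Their lengths total $2^\nu$.

Each of these batches $\nu'$ has $\lambda_{\nu'}+\Delta\le\lambda$, and $F_\lambda$ is nonincreasing in $\lambda$. The lower bound in (3) and Lemma 1 thus give
$$\hat Q_t\ge F_\lambda^{2^\nu}C_s-2^\nu\tau.$$
The upper bound in (3) gives $C_t\le F_\lambda^{2^\nu}C_s+2^\nu\tau$. This proves (5).

**Validity of the certificate.** Let $Q_t^\phi(d)$ be the true success probability when, with $t$ steps left, we choose $d$ and then follow $\phi$. Put $e_1=\tau$ and $e_{t+1}=e_t+2^{\nu(t)+1}\tau+\tau$. We show by induction that $Q^\phi_t\ge\hat Q_t-e_t$.

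Since $\lambda_{-1}=\Delta$, (3) gives $\hat Q_{t+1}\le F_0C_t+\tau$ for all $0\le t<K$. For $t=0$, this is the base case. For the step, recall that $\phi$ maximizes $\hat Q_t$. Its success probability from $x$ with $t$ steps left is therefore at least
$$V_{\hat Q_t}(x)-e_t\ge V_{C_t}(x)-e_t-2^{\nu(t)+1}\tau,$$
by (5). Taking expectations at $x=d+w$ gives
$$Q^\phi_{t+1}\ge F_0C_t-e_t-2^{\nu(t)+1}\tau\ge\hat Q_{t+1}-e_{t+1}.$$
By (4), $e_K\le(2h+1)K\tau$. Hence $\Pr^\phi(x)\ge\underline p(x)$.

**Near-optimality.** The vector $\hat Q_K$ is obtained from $C_0=0$ by computations of total length $K$, and $\lambda_\nu+\Delta\le\Lambda$ for every batch. So $\hat Q_K\ge F_\Lambda^K0-K\tau$. With $v=V_{F_\Lambda^K0}(x)$, we obtain
$$\underline p(x)\ge v-(2h+2)K\tau=v-a/\Lambda.$$

It remains to compare $v$ with $p^*=p^*(x)$. Let $\theta=\Lambda/(1-\Lambda)$ and $\psi(u)=u+\theta u(1-u)$. On $[0,1]$, this function is increasing, fixes 0 and 1, and has slope at most $1+\theta=\theta/\Lambda$. For $X\in[0,1]$, it follows that
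$$\mathbb E\psi(X)=\psi(\mathbb EX)-\theta\operatorname{Var}X\le\psi(\mathrm{MV}_\Lambda(X)).$$
Also $V_{\psi(Q)}=\psi(V_Q)$. Induction gives $Q_t^*\le\psi(F_\Lambda^t0)$, and so $p^*-v\le\theta(1-v)$. Rearranging,
$$p^*-v\le\frac\theta{1-\theta}(1-p^*)=\frac{\Lambda}{1-2\Lambda}(1-p^*)\le2\Lambda(1-p^*).$$
This proves (2). For the stated $\Lambda$ and $N$, each of the two error terms is at most $\varepsilon/2$. ∎

## B Proof of Theorem 2

Set $T=\lceil\log_2\log_2M\rceil$ and choose a prime $q\in[8T,16T]$. Put
$$\Gamma=(q-1)!,\qquad g=\lceil\log_2(4q\Gamma^T)\rceil=O(T^2\log T),\qquad D=\Big\lfloor\frac{\log_2M}{100g}\Big\rfloor.$$
Let $T'>T$ be the least integer with $48\cdot2^{T'-T-1}\ge32Tq^3$. Then $T'=T+O(\log T)$. Define $R_t=q$ for $t\le T+1$, and $R_t=8\cdot2^{T'-t}$ for $T+2\le t\le T'$. Congruences are modulo 1.

### B.1 A game with convex rules

A player makes moves $v_0,\dots,v_{T'+1}\in[0,1]^{11}$. After move 0, it sees a *question* $(\iota,i,\ell)$, where $\iota,\ell\in\{0,1\}$ and $i\in\{0,\dots,2^T-1\}$. Before each move $t\ge1$, it also sees a fresh *coin*. The coin has the following independent uniform parts, of which each round uses only some:

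- $r,r'\in\{0,\dots,q-1\}$ and, for $t\le T'$, $\rho\in\{0,\dots,R_t-1\}$;
- a pair $(c^*,b^*)\in\{0,\dots,11\}\times\{0,\dots,3\}$ and a bit $o$.

Move $t$ consists of a flag $\iota_t$, the *data* $(z_{t,0},z_{t,1},z_{t,2},2^{-T}i_t,\kappa_t)$, and five *moment coordinates*. The flags of the moves $t\ge1$ must be bits, with $\iota_1=\iota$ and $\iota_t=\iota_{t-1}$ thereafter. If the flag is 0, nothing else is required. Otherwise, the following rules apply.

**Data rules.** For $t\ge1$ we require $\kappa_t\in\{0,1\}$, and for $t\ge2$ also $\kappa_t=\kappa_{t-1}$. The value 1 means that the player *concedes*, and then the data are otherwise free.

Let $i_0=i$ and $\xi_0=z_{0,0}$. For $t\ge2$, use the coin preceding move $t$ to define
$$\xi_{t-1}=rz_{t-1,0}+r'z_{t-1,1},\qquad y_{t-1}=rz_{t-1,1}+r'z_{t-1,2}.$$
If $\kappa_t=0$ and $1\le t\le T$, we require, for some $j\in\{0,1\}$,
$$i_{t-1}=2i_t+j,\qquad z_{t,0}\equiv2^j\xi_{t-1},\qquad\begin{cases}|z_{1,2}-\ell/q|\le2^{-g}&t=1,\\ z_{t,2}\equiv y_{t-1}&t\ge2.\end{cases} \tag{6}$$
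For $t=T$, we then also require $i_T=0$ and $z_{T,0}=z_{T,1}=z_{T,2}$.

Treat $2^{-T}i$ and $\ell$ as variables in $[0,1]$. For a fixed coin, the data rules of round $t\le T$ describe a union of polytopes. There is one for conceding, and one for each choice of $j$ and of the integers in the congruences. There are fewer than $32q^2$ of them, and we number them from 0.

**Counter rules.** Let $H=2^{T'-T+5}$. For $1\le t\le T'$, the moment coordinates must be
$$\big(c_t/H,\;b_t/H,\;c_t^2/H^2,\;c_tb_t/H^2,\;b_t^2/H^2\big)$$
for integers $0\le c_t,b_t\le H$, with $c_1=0$. For $t\ge2$, put $s_t=c_{t-1}+\rho b_{t-1}$.

- For $t\le T$, $b_t$ must be the number of a polytope containing the data of round $t$. If $t\ge2$, we also require $c_t=s_t$.
- For $T<t\le T'$, we require $4c_t+b_t=s_t$ and $b_t\le3$.

**Final test.** In round $T'+1$, we require $(c_{T'},b_{T'})=(c^*,b^*)$ and $\kappa_{T'}\le o$.

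**Convexification.** For a fixed coin, these rules define a set of legal pairs $(v_{t-1},v_t)$, extended by the question when $t=1$. This set is a union of polynomially many (in $T$) polytopes. We replace it by its convex hull. The player *passes* if all its transitions lie in these hulls.

### B.2 The value of the game

**Lemma 4.** *For every table $f\in\{0,1\}^D$, indexed from 0, there is a strategy with the following properties. It passes surely if $\iota=0$. On the question $(1,gu,\ell)$, it passes with probability $1/48$ if $\ell=f_u$, and with probability $1/96$ otherwise. Each move depends only on $t$, the previous move and what has just been revealed. All coordinates are multiples of $2^{-gD-O(T)}$.*

*Proof.* The player starts with
$$\xi_0=\sum_{u=0}^{D-1}2^{-g(u+1)}\lfloor2^gf_u/q\rfloor.$$
The fractional part of $2^{gu}\xi_0$ is then within $2^{-g}$ of $f_u/q$.

If $\ell\ne f_u$, the player concedes. Otherwise it takes $i_t=\lfloor i_{t-1}/2\rfloor$ and the numbers in $[0,1)$ with
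$$z_{t,0}\equiv2^j\xi_{t-1},\qquad z_{t,1}\equiv2^{i_t}z_{t,0},\qquad z_{t,2}\equiv2^{i_t}z_{t,1}.$$
Then $z_{t,2}\equiv2^{i_{t-1}}\xi_{t-1}$, and $y_t\equiv2^{i_t}\xi_t$ for every coin. So the data rules hold.

In both cases, the player follows the counter rules. We have $s_{T+1}<32Tq^3\le48\cdot2^{T'-T-1}$. For $T<t<T'$, we have $s_{t+1}\le s_t/4+3(R_{t+1}-1)$. Induction gives $s_t<48\cdot2^{T'-t}$. Hence the counters stay below $H$, and $4c_{T'}+b_{T'}<48$.

The final coin matches this pair with probability $1/48$. A conceding player also needs $o=1$. ∎

Let $W(\xi_0,i,\ell)$ be the largest probability of passing, given move 0 and the question $(1,i,\ell)$.

**Lemma 5.** *We always have $W(\xi_0,i,\ell)\le1/48$. For each $(\xi_0,i)$, at most one label $\ell$ has $W(\xi_0,i,\ell)>1/96$.*

*Proof.* In a passing play, each transition is the mean of a distribution over legal transitions. Since $\iota=1$ and flags lie in $[0,1]$, all these legal transitions have flag 1. The last round therefore forces the moment coordinates of $v_{T'}$ to be those of $(c^*,b^*)$. That pair is drawn after $v_{T'}$, so $W\le1/48$.

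**Consistent labels.** Call $\ell$ *consistent* if some $y$ satisfies
$$|y-\ell/q|\le2^{-g},\qquad\Gamma^T(y-2^i\xi_0)\equiv0.$$
If both labels were consistent, $\Gamma^T/q$ would lie within $2^{1-g}\Gamma^T\le1/(2q)$ of an integer. This is impossible, because the prime $q$ does not divide $\Gamma$. It thus suffices to prove $W\le1/96$ for an inconsistent label.

Condition on move 1. The equalities $\kappa_t=\kappa_{t-1}$ survive convexification. If $\kappa_1=1$, passing also requires $o=1$, and we are done. So assume $\kappa_1<1$.

**Accidents.** Let $\Sigma_t$ be the $2\times2$ covariance matrix of $(c_t,b_t)$ computed formally from the moment coordinates of move $t$. With $\bar i_t=\lfloor i/2^t\rfloor$, define the errors
$$e_{t,l}=z_{t,l}-2^{\bar i_t}z_{t,l-1}\in\mathbb R/\mathbb Z,\qquad l=1,2.$$
We define two kinds of *accident* for the coin preceding move $t$.

1. For $2\le t\le T'$: the matrix $\Sigma_{t-1}$ is positive semidefinite and nonzero, but $(1,\rho)\Sigma_{t-1}(1,\rho)^\top=0$.
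2. For $2\le t\le T$: some $l$ has $\Gamma^{T-t+1}e_{t-1,l}\not\equiv0$, but $\Gamma^{T-t}(re_{t-1,1}+r'e_{t-1,2})\equiv0$.

The first kind has probability at most $1/R_t$, since the kernel of $\Sigma_{t-1}$ has dimension at most one.

The second kind has probability at most $1/q$. Indeed, fix the other coefficient, and suppose that two values of the coefficient of $e_{t-1,l}$ both give zero. Their difference divides $\Gamma$, so $\Gamma^{T-t+1}e_{t-1,l}\equiv0$, a contradiction.

The total probability of an accident is at most $2T/q+1/4\le1/2$. Accidents are decided before the last coin. The probability of an accident together with passing is therefore at most $1/96$. We now show that the player cannot pass without an accident.

**There is no mixing.** Consider a passing play without accidents. The final test gives $\Sigma_{T'}=0$. Suppose $\Sigma_t=0$ with $t\ge2$. In the distribution that represents round $t$, the pair $(c_t,b_t)$ is then constant, and hence so is $s_t$. In the same distribution, $(c_{t-1},b_{t-1})$ has covariance $\Sigma_{t-1}$, so
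$$(1,\rho)\Sigma_{t-1}(1,\rho)^\top=\operatorname{Var}s_t=0.$$
As there is no accident, $\Sigma_{t-1}=0$. By induction, all $\Sigma_t$ vanish.

For each $t\le T$, all legal transitions in the mixture thus have the same $b_t$. Their data lie in one polytope, and so does the mean. Hence the actual play obeys the original data rules, with $\kappa_t=0$. From $i_T=0$ and (6), we also get $i_t=\bar i_t$.

**The label is consistent.** Put
$$E_t=z_{t,2}-2^{2i_t}z_{t,0}\equiv e_{t,2}+2^{i_t}e_{t,1}.$$
The data rules give
$$E_1\equiv z_{1,2}-2^i\xi_0,\qquad E_t\equiv re_{t-1,1}+r'e_{t-1,2}\quad(t\ge2),\qquad E_T\equiv0.$$
Suppose $\Gamma^{T-t}E_t\equiv0$ with $t\ge2$. As there is no accident, $\Gamma^{T-t+1}$ annihilates both errors of move $t-1$, and hence also $E_{t-1}$. By induction, $\Gamma^{T-1}E_1\equiv0$. Then $y=z_{1,2}$ shows that $\ell$ is consistent, a contradiction. ∎

### B.3 The linear system

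We repeat the game in $J=\lfloor K/(11(T'+2))\rfloor$ blocks, entering each move over 11 steps. Let $K'=11J(T'+2)\le K$. For suitable $c$ and $M_0$, we have $J\ge1$ and $J=\Omega(K/T)$.

**Dynamics.** The coins of all rounds can be read from one uniform variable $\omega$ on a finite rational subset of $[0,1]$, of size polynomial in $T$. This is because each $R_t$ is either $q$ or a power of two. A noise value is
$$\tilde w=(\iota,\;2^{-T}i,\;\ell,\;\omega,\;\omega^2)\in[0,1]^5.$$
The state consists of two shift registers and a clock:
$$x_k=(u_{k-1},\dots,u_{k-22};\;\tilde w_{k-1},\dots,\tilde w_{k-12};\;1,k,k^2)\in\mathbb R^{85}.$$
The registers start at zero. This is a system of the form (1), and its matrices depend on no parameter.

Number all moves consecutively from 0. Move $e$ consists of $u_{11e},\dots,u_{11e+10}$. Its coin, and its question if it needs one, are read from $\tilde w_{11e-1}$. This value is drawn after move $e-1$ is complete. The state $x_{11(e+1)}$ contains it, together with both moves.

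**Safe set.** For each $k\le K'$, take all states with clock $(1,k,k^2)$ and all other coordinates in $[0,1]$. If a move $t\ge1$ of a block has just been completed, keep only the states that record a possible pair $(\omega,\omega^2)$ and a legal transition for that coin. Let $\mathcal X_S$ be the convex hull of all these sets, and let $\mathcal X_G$ be its face $k=K'$.

A point of a parabola is not a convex combination of other points of it. A representation of an actual state as a convex combination therefore uses only its own time and, at a check, its own coin. Hence a run succeeds exactly when it passes the convexified game in every block.

The set $\mathcal X_S$ is the hull of polynomially many polytopes, each with a bounded number of constraints of polynomial bit size. The dimension is fixed, so its facet description has polynomial size.

**Noise distributions.** Put $\gamma=\delta/J$ and $\alpha=1536\,\varepsilon/\delta\le1/2$. For $f\in\{0,1\}^D$, define $\mu_f$ as follows. With probability $1-\gamma$, the question is $(0,0,0)$. Otherwise it is $(1,gu,\ell)$, where $u$ is uniform on $\{0,\dots,D-1\}$ and $\ell=f_u$ with probability $(1+\alpha)/2$. The coin is independent of the question.

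**Targets.** Let $Act$ consist of all noiseless successors that occur under the strategies of Lemma 4, for all $f$. Enable every reachable target. Counting the values of the registers and the clock gives
$$|Act|\le(K+1)\,2^{22gD+O(T)}\le M,$$
since $K\le\sqrt M$ and $M\ge M_0$.

The strategy for $f$ is a state-feedback controller of this abstraction. Under $\mu_f$, it passes the blocks independently, each with probability
$$v=1-\gamma+\frac\gamma{96}\Big(1+\frac{1+\alpha}2\Big).$$
Thus $p^*(x_0)\ge v^J\ge1-\delta$.

### B.4 The statistical argument

**A good controller reveals the table.** Fix $f$ and a controller, and let it run for all $K'$ steps even after a violation. Move 0 of block $j$ defines a table $\hat f^j$: let $\hat f^j_u$ be a label maximizing $W(\xi_0,gu,\cdot)$. Let $\mathrm{err}_j$ be the fraction of entries in which $\hat f^j$ differs from $f$. Let $S_j$ be the event that the first $j$ blocks are passed.

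Given the history and $\iota=1$, the label in block $j$ agrees with $\hat f^j$ with probability $(1+\alpha)/2-\alpha\,\mathrm{err}_j$. Noise values not used by the game are independent of its questions and coins. Lemma 5 therefore gives
$$\Pr(S_j)\le v\Pr(S_{j-1})-\frac{\gamma\alpha}{96}\,\mathbb E[\mathbf 1_{S_{j-1}}\mathrm{err}_j].$$
Suppose the controller is within $\varepsilon$ of $p^*(x_0)$. Multiply by $v^{J-j}\ge1/2$ and sum over $j$, to get
$$\varepsilon\ge v^J-\Pr(S_J)\ge\frac{\delta\alpha}{192}\cdot\frac1J\sum_{j=1}^J\mathbb E[\mathbf 1_{S_{j-1}}\mathrm{err}_j].$$
So the last average is at most $1/8$. Also, $S_{j-1}$ fails with probability at most $\delta+\varepsilon\le1/16$. Hence $\frac1J\sum_j\mathbb E\,\mathrm{err}_j\le3/16$.

Now take an algorithm as in the theorem. Simulate its controller on $K$ further samples, and output $\hat f^j$ for a uniformly random $j$. This estimator uses $N+K$ samples. For every $f$, its expected error fraction is at most $1/8+3/16=5/16$.

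**Estimating the table is hard.** We use Assouad's argument. If $f$ and $f'$ differ in one entry, then
$$\mathrm{KL}(\mu_f\,\|\,\mu_{f'})=\frac{\gamma\alpha}D\ln\frac{1+\alpha}{1-\alpha}\le\frac{3\gamma\alpha^2}D.$$
Suppose $N+K\le D/(24\gamma\alpha^2)$. By Pinsker's inequality, the two laws of the samples are then within $1/4$ in total variation. Under a uniformly random $f$, any estimator gets each entry wrong with probability at least $3/8$. This exceeds $5/16$, a contradiction. Therefore
$$N+K>\frac{JD}{24\,\delta\alpha^2}=\Omega\Big(\frac{\delta JD}{\varepsilon^2}\Big).$$
The middle expression is at least $5JD$, which exceeds $2K$ for $M\ge M_0$. So $N$ is at least half of it. Finally, $JD=\Omega(K\log M/(T^3\log T))$. This proves Theorem 2. ∎

### B.5 Proof of Remark 2

Fix an index $i$ and, for each label, a set of coin sequences. Passing on these sets, with a common move 0 and nonanticipative later moves, is a finite system of closed constraints in bounded variables. Lemma 5 says that certain such systems are infeasible. There are finitely many of them. By compactness, Lemma 5 remains true when all hulls are enlarged by a sufficiently small amount.

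Enlarge $\mathcal X_S$ by a small box, and let the goal be its part with clock value at least $K'-1/2$. Add $n$ inputs of very small range, so that the input matrix is $[B\;\,I]$. Convolve the noise with a smooth density of even smaller support.

For the same original inputs and unsmoothed noise, the trajectories of the two systems stay arbitrarily close. Again by compactness, success in the new system implies passing the slightly enlarged games.

The strategies of Lemma 4 visit finitely many states. With the extra inputs, their targets are enabled on neighborhoods of these states, and hence on the nearby regions of a sufficiently fine partition. So they still succeed with probability at least $v^J$. Smoothing does not increase the divergences, and Section B.4 applies unchanged. ∎

## C Proof of Proposition 2

Say that a function has *complexity* at most $H$ if its value is determined by the signs of $H$ affine functions.

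**Eliminating the input.** If $G(x,u)$ has complexity at most $H$, then $\max_uG(x,u)$ has complexity at most $H^{p+1}$. To see this, let $f_1,\dots,f_H$ be the affine functions. Each linear dependence $\sum_i\lambda_i\nabla_uf_i=0$ gives a function $g_\lambda=\sum_i\lambda_if_i$ of $x$ alone.

By Motzkin's transposition theorem (Schrijver 1986), a sign vector $\sigma$ is attained by no $u$ exactly when some dependence has $\lambda_i\sigma_i\ge0$ for all $i$, and either $g_\lambda(x)<0$, or $g_\lambda(x)=0$ with some $\lambda_i\sigma_i>0$.

Every dependence is a sum of minimal dependences with conforming signs, and one of the summands is then also such a witness. A minimal dependence is determined up to scaling by its support, which has at most $p+1$ elements. The signs of at most $H^{p+1}$ functions $g_\lambda$ thus determine the attainable sign vectors.

**Empirical dynamic programming.** Let $\hat V_0=\mathbf 1_{\mathcal X_G}$. Define $\hat V_{t+1}$ to be 1 on $\mathcal X_G$, 0 on $\mathcal X_C$, and elsewhere
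$$\hat V_{t+1}(x)=\max_{u\in\mathcal U}\hat{\mathbb E}_t\,\hat V_t(Ax+Bu+w),$$
where $\hat{\mathbb E}_t$ averages over a fresh batch of $N_0$ samples. By the preceding paragraph, $\hat V_t$ has complexity at most $H_t$, where $H_0=2m$ and $H_{t+1}=(3N_0H_t)^{p+1}$. Hence
$$\ln H_t\le(p+1)^t\ln(18mN_0^2).$$

On any $N_0$ points, the translates $w\mapsto\hat V_t(y+w)$ take at most $(2N_0H_t+1)^n$ different vectors of values. This is the standard bound on the number of sign vectors of $N_0H_t$ affine functions of $y\in\mathbb R^n$. Moreover, $\hat V_t$ is independent of batch $t$.

Symmetrization and the bounded-differences inequality now give, with probability at least $1-\beta$ and for all $t<K$,
$$\sup_y\big|(\hat{\mathbb E}_t-\mathbb E)\hat V_t(y+w)\big|=O\left(\sqrt{\frac{n\ln(3N_0H_t)+\ln(K/\beta)}{N_0}}\right).$$
For a large enough $C$, this is at most $\varepsilon/(2K)$. By induction on $t$, the optimal success probability is at most $\hat V_K+\varepsilon/2$, while the greedy controller achieves at least $\hat V_K-\varepsilon/2$. ∎
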